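# Approximating balanced minimum-information partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that $n$ random variables can be split, in polynomial time, into two groups whose mutual information per separated pair is within a polylogarithmic factor of the minimum. This holds for log-concave distributions and for a class of binary distributions that includes determinantal processes. The algorithm needs only samples of the variables conditioned on noisy observations of them. For Gaussians, ordinary samples suffice. The best earlier guarantee was a factor $O(\sqrt{n/\log n})$, which is optimal for algorithms that treat mutual information as an arbitrary submodular function. We avoid this barrier by observing different variables at different noise levels. Each choice of levels gives a graph whose cuts bound the mutual information from below, and a suitable random choice makes the bound nearly tight along any given chain of cuts. As consequences we obtain polylogarithmic approximations for balanced partitions, cluster trees and variable orderings, and a sample bound for sparse regression in terms of mutual information.

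## 1 Introduction and Previous work

Let $X=(X_v)_{v\in V}$ be $n$ random variables with joint distribution $P$, and let $F(A)=I(X_A;X_{V\setminus A})$. This is the Kullback-Leibler divergence from $P$ to the nearest distribution under which the two groups are independent. Finding a set with small $F(A)$ is the basic step in clustering variables and in learning models such as sum-product networks ([8]). The function $F$ is symmetric and submodular ([15]), so Queyranne's algorithm ([19]) minimizes it. However, the minimizer often splits off a single variable. A useful partition must be balanced, and so one either constrains the sizes of the two sides or minimizes

$$R(A)=\frac{F(A)}{|A|\,|V\setminus A|}.$$

Balanced clustering with such objectives is NP-hard, and has been approached by local search ([16]) and by fractional programming ([9]). Svitkina and Fleischer ([23]) gave an $O(\sqrt{n/\log n})$-approximation for general submodular functions, and proved that polynomially many function evaluations cannot do better. Algorithms for branch-width ([11, 17]) achieve small factors, but take time exponential in the width. Graph cuts, in contrast, have logarithmic approximations ([1, 13]). It has remained open which of these behaviours mutual information has. To our knowledge, nothing better than the bound of [23] has been published, even for Gaussians.

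We give a polylogarithmic approximation. For a log-concave distribution whose covariance has condition number $\kappa$, our algorithm finds a set with

$$R(A)\le O\big(\log^3 n\,\log^2(n\kappa/\epsilon)\big)\cdot\min_B R(B)+\epsilon .$$

A similar bound, without $\kappa$, holds for the semi-log-concave binary distributions of [7]. We assume no sparsity, no low rank and no conditional independencies.

One cannot simply replace $F$ by the cut function of a graph. Suppose that each $X_v$ is a common standard Gaussian plus independent standard Gaussian noise. Then $F(\{v\})=\Omega(1)$ for every $v$, while $F(A)=O(\log n)$ for every $A$. A graph whose cuts dominate $F$ has total weight $\Omega(n)$, and hence overestimates some cut by a factor $\Omega(n/\log n)$. We therefore use a family of graphs, one for each assignment of noise levels, and choose among them while solving the Leighton-Rao relaxation ([13]).

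The link between information and squared posterior covariances is known ([18]), and underlies the decompositions of measures in [5, 6]. Line embeddings were used to round submodular cut problems in [4], where the network is part of the input. The new step here is Proposition 6, which constructs a graph adapted to a given line embedding.

## 2 Preliminaries and Notation

We assume $n\ge2$, and write $I(A;B|C)$ for $I(X_A;X_B|X_C)$. Logarithms are natural unless a base is shown. Let $R^*$ be the minimum of $R$ over non-empty proper subsets. A partition of a set $U$ into two parts is *$c$-balanced* if both parts have at least $c|U|$ elements. We consider two classes of distributions, each closed under taking marginals.

* **(LC)** $P$ has a log-concave density on $\mathbb R^V$, and $\mathrm{Id}\preceq\operatorname{Cov}(X)\preceq\kappa\,\mathrm{Id}$ for a known $\kappa$. Rescaling the variables does not change $F$.
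* **(SLC)** $P$ is supported on $\{-1,1\}^V$, and every tilt of $P$ has covariance at most $\beta\,\mathrm{Id}$. A tilt is a distribution proportional to $e^{\langle\theta,x\rangle}P(x)$.

If all pairwise correlations are non-positive under every tilt, then (SLC) holds with $\beta=2$. Indeed, such a covariance matrix $C$ satisfies $z^TCz\le z^TCz+|z|^TC|z|\le2\sum_vC_{vv}z_v^2$, where $|z|$ is taken entrywise. This covers determinantal processes with symmetric kernels, including random spanning trees.

For $s\in[0,\infty)^V$, the *noisy observation* of $X$ is

$$Y_v=\sqrt{s_v}\,X_v+Z_v,$$

where $Z$ is an independent standard Gaussian vector. The posterior of $X$ given $Y=y$ is proportional to $\exp\big(\sum_v (y_v\sqrt{s_v}x_v-s_vx_v^2/2)\big)\,dP(x)$. We assume a *posterior sampler*, which takes $s$ and $y$ and returns a sample of this distribution. Taking $s=0$ samples $P$, and taking $s=0$ outside $U$ gives a posterior sampler for $X_U$.

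Exact polynomial time samplers exist for Gaussians and determinantal processes ([12]). The posteriors of a log-concave density are log-concave, so they can be sampled approximately under the usual oracle assumptions ([14]). Since we make polynomially many calls, a small inverse polynomial error in total variation is harmless. We count arithmetic operations on real numbers at unit cost.

We call $u_v=\log s_v$ the *level* of $v$, and define

$$\Phi(u)=I(X;Y),\qquad G_{ij}(u)=\tfrac12\,\mathbb E\big[\operatorname{Cov}(Z_i,Z_j|Y)^2\big]\quad(i\ne j).$$

We regard $G(u)$ as a weighted graph on $V$. For disjoint sets $A,B$, let $G(u)[A,B]=\sum_{i\in A,j\in B}G_{ij}(u)$. For vectors indexed by unordered pairs, let $\langle G,d\rangle=\sum_{i<j}G_{ij}d_{ij}$. We need two known results.

**Proposition 1** ([18]). *For $i\neq j$, $\partial^2I(X;Y)/\partial s_i\partial s_j=-\frac12\mathbb E[\operatorname{Cov}(X_i,X_j|Y)^2]$. Equivalently, $\partial^2\Phi/\partial u_i\partial u_j=-G_{ij}(u)$.*

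**Proposition 2** ([13, 20]). *There are a constant $c_0>0$ and a polynomial time algorithm which, given a pseudometric $d$ on $V$, finds $x\in\mathbb R^V$ with $|x_i-x_j|\le d_{ij}$ for all $i,j$ and*

$$\sum_{i<j}|x_i-x_j|\ge\frac{c_0}{\log n}\sum_{i<j}d_{ij}.$$

## 3 Noisy Observations and Graphs

All levels will lie in an interval $[a,b]$ of length $L$. A variable at level $a$ is almost hidden, and a variable at level $b$ is almost revealed. We write $p_A$ for the assignment of level $p$ to every element of $A$.

Given levels $z$ outside $A$, let $\Delta_A(z)=\Phi(b_A,z)-\Phi(a_A,z)$. By Proposition 1, $\Delta_A$ is non-increasing in each coordinate of $z$. This is the form in which we use submodularity. For disjoint $A,B$ and levels $z$ outside $A\cup B$, define

$$J(A,B|z)=\Delta_A(a_B,z)-\Delta_A(b_B,z)=\int_a^b\!\!\int_a^bG(p_A,q_B,z)[A,B]\,dp\,dq.\tag{1}$$

The second equality also follows from Proposition 1. Thus $J$ is non-negative, symmetric in $A$ and $B$, and zero if either set is empty. We write $J(A)=J(A,V\setminus A)$. A short range of levels is enough for $J$ to control $F$.

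**Lemma 3.** *For every $\epsilon\in(0,\frac12)$ one can choose $a<b$ and $K$ so that*

1. *$F(A)\le J(A)+\epsilon$ for every $A\subseteq V$, and*
2. *$\operatorname{Cov}(Z|Y=y)\preceq K\,\mathrm{Id}$ for every $u\in[a,b]^V$ and every $y$.*

*In case (LC), $K=1$ and $L=O(\log(n\kappa/\epsilon))$. In case (SLC), $K=O(\beta\log(n/\epsilon))$ and $L=O(\log(n/\epsilon))$.*

We prove this in Appendix A. From now on $a$, $b$ and $K$ are as in the lemma. We first show that every graph $G(u)$ gives a lower bound on $F$.

**Lemma 4.** *For every $u\in[a,b]^V$ and $A\subseteq V$, we have $G(u)[A,V\setminus A]\le K^2F(A)$.*

*Proof.* Let $B=V\setminus A$. Fix $y$ and work under the posterior given $Y=y$. Tilting it by $e^{\langle\theta,Z\rangle}$ gives $X$ its posterior distribution for $y-\theta$. By Lemma 3, the Hessian of $\theta\mapsto\log\mathbb Ee^{\langle\theta,Z-\mathbb EZ\rangle}$ is therefore at most $K\,\mathrm{Id}$ everywhere. Hence this function is at most $K\|\theta\|^2/2$.

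Let $m=\mathbb E[Z_A|Z_B]-\mathbb EZ_A$. Let $\mathcal D$ be the Kullback-Leibler divergence of the law of $Z_A$ given $Z_B$ from the law of $Z_A$. The Donsker-Varadhan inequality gives $\langle\theta,m\rangle\le\mathcal D+K\|\theta\|^2/2$ for all $\theta\in\mathbb R^A$. Taking $\theta=m/K$ and averaging over $Z_B$,

$$\mathbb E\|m\|^2\le2K\,I(X_A;X_B|Y=y).$$

For $i\in A$, let $c=(\operatorname{Cov}(Z_i,Z_j))_{j\in B}$. Then

$$\|c\|^2=\operatorname{Cov}(m_i,\langle c,Z_B\rangle)\le(\mathbb Em_i^2)^{1/2}\sqrt K\,\|c\|,$$

so $\|c\|^2\le K\,\mathbb Em_i^2$. Summing over $i$ and averaging over $y$ gives $G(u)[A,B]\le K^2I(X_A;X_B|Y)$. Finally, by the chain rule and the independence of the noise,

$$I(X_A;X_B|Y)\le I(X_A,Y_A;X_B,Y_B)=F(A).\qquad\square$$

We next prove a converse for a chain of cuts. For a single cut, (1) already gives one, since we may place the two sides at random levels. The difficulty is to account for all the cuts of the chain at once. We need either many short edges, in different places, or long edges that cross many cuts. The following inequality separates these two kinds of dependence.

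**Lemma 5.** *Let $A,N,M,B$ be disjoint. Let $z$ be levels outside their union, and let $t$ be levels on $B$, all in $[a,b]$. Then*

$$J(A,N\cup M\cup B|z)\le J(A,N|a_M,t,z)+J(A,B|a_N,a_M,z)+J(A,M\cup B|b_N,z).$$

*Proof.* Write $\Delta(\cdot,\cdot,\cdot)$ for $\Delta_A$ as a function of the levels on $N$, $M$ and $B$. The left side is $\Delta(a,a,a)-\Delta(b,b,b)$. The right side is

$$[\Delta(a,a,t)-\Delta(b,a,t)]+[\Delta(a,a,a)-\Delta(a,a,b)]+[\Delta(b,a,a)-\Delta(b,b,b)].$$

It exceeds the left side by $[\Delta(a,a,t)-\Delta(a,a,b)]+[\Delta(b,a,a)-\Delta(b,a,t)]$. Both brackets are non-negative, because $\Delta$ is non-increasing. □

Fix positions $x\in[0,1]^V$ and an integer $\ell\ge1$, and let $\eta=1/(12\ell)$. We build a binary tree of intervals. The root is $Q_0=[-\zeta,2-\zeta]$, where $\zeta$ is uniform in $[0,1]$. The *gap* of an interval $Q$ of depth less than $\ell$ is its open middle part of length $\eta|Q|$. The two closed intervals that remain are the children of $Q$. Let $V_Q=\{v:x_v\in Q\}$.

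Call $\theta\in Q_0$ *clear* if, for every $Q$ of depth less than $\ell$, it is at distance at least $\eta|Q|$ from the gap of $Q$. A clear point lies in exactly one interval of each depth. If it lies in the child $Q'$ of $Q$, it divides $V_Q$ into four sets:

* $B$, the variables in the other child of $Q$;
* $M$, the variables in the gap of $Q$;
* $N$, the variables of $V_{Q'}$ between $\theta$ and the gap;
* $A$, the remaining variables of $V_{Q'}$.

Since $\theta$ is clear,

$$|x_i-x_j|\ge\eta|Q|\quad\text{for all }i\in A,\ j\in M\cup B.\tag{2}$$

Algorithm 1 assigns random levels using this tree. All its random choices are independent, and it makes no use of $P$.

---

**procedure** Draw$(Q)$

1. If $Q$ has depth $\ell$, set $u=a$ on $V_Q$ and return.
2. With probability $1-\frac1{2\ell}$, set $u=a$ in the gap of $Q$, call Draw on both children, and return.
3. Otherwise *probe* $Q$, as follows. Choose $\theta\in Q$ and $p,q\in[a,b]$ uniformly.
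   * If $\theta$ is not clear, set $u=a$ on $V_Q$.
   * If $\theta$ is clear, use a fair coin to set $u$ on $V_Q$ to $(p_A,a_N,a_M,q_B)$ or to $(p_A,b_N,q_M,q_B)$.

**Algorithm 1:** Drawing levels $u$ for positions $x$. Choose $\zeta$, then call Draw$(Q_0)$.

---

Let $S_\theta=\{v:x_v<\theta\}$. Let $\Theta$ be the set of $\theta\in[0,1]$ at distance more than $2^{1-\ell}$ from every $x_v$.

**Proposition 6.** *The levels $u$ drawn by Algorithm 1 satisfy*

$$\int_\Theta J(S_\theta)\,d\theta\le192\,\ell^2L^2\;\mathbb E\sum_{i<j}G_{ij}(u)\,|x_i-x_j|.$$

*Proof.* We first fix $\zeta$. Say that $Q$ is *reached* if Draw$(Q)$ is called. This has probability at least $(1-\frac1{2\ell})^\ell\ge\frac12$. Let $\mu_Q$ be the distribution of the final levels outside $V_Q$, given that $Q$ is reached. Given this event, those levels are independent of the choices made in Draw$(Q)$. If $Q'$ is a child of $Q$, a sample of $\mu_{Q'}$ consists of a sample of $\mu_Q$, level $a$ in the gap, and the output of Draw on the other child.

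For a clear $\theta\in\Theta\cap Q$, put

$$\phi_Q(\theta)=\mathbb E_{z\sim\mu_Q}\,J(V_Q\cap S_\theta,\,V_Q\setminus S_\theta|z).$$

If $Q$ has depth less than $\ell$, also put

$$\psi_Q(\theta)=\mathbb E_{z\sim\mu_Q}\big[J(A,B|a_N,a_M,z)+J(A,M\cup B|b_N,z)\big].$$

Let $Q'$ be the child containing $\theta$. The point $\theta$ splits $V_Q$ into $A$ and $N\cup M\cup B$, and it splits $V_{Q'}$ into $A$ and $N$. Apply Lemma 5 with $t$ the output of Draw on the other child, and take expectations. This gives

$$\phi_Q(\theta)\le\phi_{Q'}(\theta)+\psi_Q(\theta).$$

At the root, $\phi_{Q_0}(\theta)=J(S_\theta)$. The interval of depth $\ell$ containing $\theta$ has length at most $2^{1-\ell}$. It therefore contains no variable, and its $\phi$ is zero. Hence

$$J(S_\theta)\le\sum_{Q\ni\theta}\psi_Q(\theta),\tag{3}$$

where here and below the sum is over intervals of depth less than $\ell$.

Now condition on $Q$ being probed at a clear $\theta\in\Theta$. By (1) and (2), the pairs inside $V_Q$ contribute at least $\eta|Q|\,\psi_Q(\theta)/(2L^2)$, in expectation, to $\sum G_{ij}(u)|x_i-x_j|$. The interval $Q$ is probed with probability at least $1/(4\ell)$, and $\theta$ then has density $1/|Q|$. The intervals probed in one run are disjoint, so their contributions add. Writing $\Theta_\zeta$ for the set of clear points of $\Theta$, and using (3),

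$$\mathbb E\Big[\sum_{i<j}G_{ij}(u)|x_i-x_j|\ \Big|\ \zeta\Big]\ge\frac{\eta}{8\ell L^2}\int_{\Theta_\zeta}\sum_{Q\ni\theta}\psi_Q(\theta)\,d\theta\ge\frac1{96\,\ell^2L^2}\int_{\Theta_\zeta}J(S_\theta)\,d\theta.$$

It remains to average over $\zeta$. The intervals of each depth have total length at most $2$. So the points of $Q_0$ that are not clear have measure at most $2\cdot3\eta\ell=\frac12$. Relative to the tree, a fixed $\theta\in[0,1]$ is uniform in a subinterval of $Q_0$ of length $1$. It is therefore clear with probability at least $\frac12$, and the result follows. □

Let $\mathcal M$ be the polytope of pseudometrics $d$ on $V$ with $\sum_{i<j}d_{ij}=1$. For $d\in\mathcal M$, let $x(d)$ be the vector of Proposition 2, translated into $[0,1]^V$. Set

$$\gamma=\frac{c_0}{\log n},\qquad\ell=\lceil\log_2(2n^3/\gamma)\rceil,\qquad\Lambda=\frac{384\,\ell^2L^2}{\gamma}=O(L^2\log^3n).$$

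**Corollary 7.** *Let $d\in\mathcal M$, and let $u$ be drawn by Algorithm 1 for $x(d)$. Then some non-empty proper threshold set $S_\theta$ of $x(d)$ satisfies*

$$\frac{J(S_\theta)}{|S_\theta|\,|V\setminus S_\theta|}\le\Lambda\,\mathbb E\langle G(u),d\rangle.$$

*Proof.* We have $\int_0^1|S_\theta||V\setminus S_\theta|\,d\theta=\sum_{i<j}|x_i-x_j|\ge\gamma$. The integrand is at most $n^2/4$, and $[0,1]\setminus\Theta$ has measure at most $4n2^{-\ell}$. So the integral over $\Theta$ is at least $\gamma/2$. Since $|x_i-x_j|\le d_{ij}$, Proposition 6 gives $\int_\Theta J(S_\theta)\,d\theta\le192\,\ell^2L^2\,\mathbb E\langle G(u),d\rangle$. Some $\theta$ does at least as well as the ratio of these two integrals. □

## 4 Partitions and Cluster Trees

The graphs $G(u)$ need not be computed. Unbiased estimates will be enough.

**Lemma 8.** *Given $u$, five calls to the sampler produce $\hat G$ with $\mathbb E\hat G_{ij}=G_{ij}(u)$ and $\mathbb E\hat G_{ij}^2\le420$ for all $i\ne j$.*

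*Proof.* Sample $X$ and form $Y$. Draw $X^1,\dots,X^4$ independently from the posterior given $Y$, and let $Z^r_v=Y_v-\sqrt{s_v}X^r_v$. Put

$$\hat G_{ij}=\tfrac18(Z^1_i-Z^2_i)(Z^1_j-Z^2_j)(Z^3_i-Z^4_i)(Z^3_j-Z^4_j).$$

Its mean given $Y$ is $\frac18(2\operatorname{Cov}(Z_i,Z_j|Y))^2$, as required. Each pair $(X^r,Y)$ has the law of $(X,Y)$, so each $Z^r_v$ is a standard Gaussian, with eighth moment $105$. The inequalities of Hölder and Minkowski give $\mathbb E\hat G_{ij}^2\le2^8\cdot105/64=420$. □

By Corollary 7, a metric that yields no good cut has large inner product with its own random graph. By Lemma 4, the metric of an optimal cut has small inner product with every such graph. Online gradient descent ([24]) exploits this difference, as shown in Algorithm 2.

---

1. Set $T=\lceil(21n\Lambda/\epsilon)^2\rceil$ and $\tau=1/(n\sqrt{105T})$. Choose any $d_1\in\mathcal M$, and let $\mathcal C$ be empty.
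2. For $t=1,\dots,T$:
   * Add the non-empty proper threshold sets of $x(d_t)$ to $\mathcal C$.
   * Draw $u_t$ by Algorithm 1 for $x(d_t)$, and draw $\hat G_t$ by Lemma 8 for $u_t$.
   * Let $d_{t+1}$ be the Euclidean projection of $d_t-\tau\hat G_t$ onto $\mathcal M$.
3. Return $\mathcal C$.

**Algorithm 2:** Generating candidate partitions.

---

Let $\alpha=2\Lambda K^2$. By Lemma 3,

$$\alpha=O\big(\log^3n\,\log^2(n\kappa/\epsilon)\big)\ \text{ in case (LC)},\qquad\alpha=O\big(\beta^2\log^3n\,\log^4(n/\epsilon)\big)\ \text{ in case (SLC)}.$$

Below, *polynomial* means polynomial in $n$, $1/\epsilon$, $\log(1/\delta)$ and, in case (LC), $\log\kappa$.

**Theorem 9.** *Suppose that $P$ satisfies (LC) or (SLC), and let $\epsilon,\delta\in(0,\frac12)$. In polynomial time, and with polynomially many calls to the posterior sampler, we can find a non-empty proper subset $A$ such that $R(A)\le\alpha R^*+5\epsilon$ with probability at least $1-\delta$.*

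*Proof.* Let $A^*$ minimize $R$. Let $d^*_{ij}=1/(|A^*||V\setminus A^*|)$ if $A^*$ separates $i$ from $j$, and let $d^*_{ij}=0$ otherwise. Then $d^*\in\mathcal M$, and Lemma 4 gives $\langle G(u),d^*\rangle\le K^2R^*$ for every $u\in[a,b]^V$.

Projection does not increase the distance to $d^*$, so

$$\|d_{t+1}-d^*\|^2\le\|d_t-d^*\|^2-2\tau\langle\hat G_t,d_t-d^*\rangle+\tau^2\|\hat G_t\|^2.$$

We have $\|d_1-d^*\|^2\le2$ and $\mathbb E\|\hat G_t\|^2\le210n^2$. Also, $\hat G_t$ has mean $G(u_t)$ given $d_t$ and $u_t$. Summing over $t$ and taking expectations,

$$\frac1T\sum_{t=1}^T\mathbb E\langle G(u_t),d_t\rangle\le K^2R^*+\frac1{\tau T}+105\tau n^2\le K^2R^*+\frac\epsilon\Lambda.$$

Let $\rho$ be the minimum of $J(A)/(|A||V\setminus A|)$ over $A\in\mathcal C$. Corollary 7, applied conditionally on each $d_t$, gives $\mathbb E\rho\le\Lambda K^2R^*+\epsilon$. By Markov's inequality, $\rho\le\alpha R^*+2\epsilon$ with probability at least $\frac12$. We pool the candidates of $\lceil\log_2(2/\delta)\rceil$ independent runs, which raises this probability to $1-\delta/2$.

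It remains to choose a candidate. By (1) and Lemma 8, choosing $p$ and $q$ uniformly gives an unbiased estimate of $J(A)$ with second moment $O(L^4n^4)$. Medians of polynomially many averages therefore estimate $J$ to within $\epsilon$ on all candidates, with probability $1-\delta/2$. We return the candidate with the smallest estimated ratio. This loses at most $2\epsilon$, and replacing $J$ by $F$ loses another $\epsilon$ by Lemma 3.

Each projection is a convex quadratic program with $O(n^3)$ constraints, so the running time is polynomial. □

If $P$ is a Gaussian with unknown covariance $\Sigma$, ordinary samples suffice. With polynomially many of them, the empirical covariance lies between $(1-\epsilon/n)\Sigma$ and $(1+\epsilon/n)\Sigma$ with high probability. Replacing $\Sigma$ by it changes the logarithm of each principal minor, and hence each $F(A)$, by $O(\epsilon)$. We then run the algorithm on the estimated Gaussian.

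We now turn from ratios to size constraints.

**Corollary 10.** *Suppose that $P$ satisfies (LC) or (SLC), and that some $\frac13$-balanced partition of $V$ has mutual information at most $w$. In polynomial time we can find, with probability $1-\delta$, a $\frac14$-balanced partition with mutual information at most $O(\alpha w)+\epsilon$.*

*Proof.* Start with $U_1=V$. While $|U_j|>3n/4$, apply Theorem 9 to $X_{U_j}$, with $\epsilon/(5n^2)$ and $\delta/n$ in place of $\epsilon$ and $\delta$. This changes our bound on $\alpha$ only by a constant factor. Let $A_j$ be the smaller side found, and let $U_{j+1}=U_j\setminus A_j$. The last set $U$ has between $3n/8$ and $3n/4$ elements, so $\{U,V\setminus U\}$ is $\frac14$-balanced.

In each round, the given partition splits $U_j$ into parts of size more than $n/12$, with mutual information at most $w$. The optimal ratio for $X_{U_j}$ is thus at most $144w/n^2$, and

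$$I(A_j;U_{j+1})\le(O(\alpha w)+\epsilon)\,|A_j|/n.$$

By the chain rule, $F(U)=\sum_jI(A_j;U\,|\,U_{j+1}\setminus U)\le\sum_jI(A_j;U_{j+1})$. Since $\sum_j|A_j|\le n$, the result follows. □

These problems contain graph partitioning. Given edge weights $\omega_{ij}\in[0,1]$, take a Gaussian with unit variances and covariances $n^{-2}\sqrt{\omega_{ij}}$. Its covariance matrix is within $1/n$ of the identity in operator norm, and $F(A)$ is $(\frac12+O(\frac1n))n^{-4}$ times the weight of the cut. For graphs the best known factor is $O(\sqrt{\log n})$ ([1]), and the Small-Set Expansion hypothesis rules out a constant factor for balanced partitions ([21]).

A *cluster tree* is a rooted binary tree whose leaves are the elements of $V$. We identify a node with its set of leaves. The *width* of a tree is the maximum of $F$ over its nodes, and the width of an ordering of $V$ is the maximum of $F$ over its prefixes.

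Let $w(P)$ be the least number such that every $U\subseteq V$ with $|U|\ge2$ has a $\frac13$-balanced partition with mutual information at most $w(P)$. Every tree and every ordering has width at least $w(P)$. For an ordering, some prefix splits $U$ as required. For a tree, descend from the root, always to the child containing more of $U$, until the node contains at most $\frac23$ of $U$.

**Corollary 11.** *Suppose that $P$ satisfies (LC) or (SLC). In polynomial time we can find, with probability $1-\delta$, a cluster tree of depth $D=O(\log n)$ in which any two siblings have mutual information at most $W=O(\alpha\,w(P))+\epsilon$. The tree has width at most $DW$, and the ordering of its leaves has width at most $D^2W$.*

*Proof.* Apply Corollary 10 recursively, with $\delta/n$ in place of $\delta$. Each child has at most $\frac34$ of the elements of its parent, which bounds the depth. If $A=A_0\subset A_1\subset\dots\subset V$ is a path to the root, then

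$$F(A)=\sum_jI(A;A_{j+1}\setminus A_j\,|\,A_j\setminus A)\le\sum_jI(A_j;A_{j+1}\setminus A_j)\le DW.$$

Each prefix of the leaf ordering is a union of at most $D$ nodes. Since $F$ is non-negative and submodular ([15]), it is subadditive, and the last claim follows. □

Such a tree can also reduce the number of labels needed for prediction. Kelner, Koehler, Meka and Rohatgi ([10]) asked for which covariance matrices a change of basis makes the Lasso succeed. They constructed such a basis for Gaussians that are Markov with respect to a known graph of small tree-width. When the covariance is known, small mutual information can take the place of the Markov property.

**Lemma 12.** *Let $X\sim N(0,\Sigma)$ with $\Sigma$ positive definite. Given $\Sigma$ and a cluster tree of depth $D$ in which siblings have mutual information at most $W$, we can compute an $n\times n$ matrix $S$ such that $\frac14S^TS\preceq\Sigma\preceq2S^TS$ and each column of $S$ has $O(D^4W+D)$ non-zero entries.*

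We prove this in Appendix B.

**Corollary 13.** *Let $P=N(0,\Sigma)$, where $\Sigma$ is known and has condition number $\kappa$. Suppose that we observe $m$ independent pairs $(X,\langle v^*,X\rangle+\xi)$, where $v^*$ has $k$ non-zero entries and $\xi\sim N(0,\sigma^2)$ is independent noise of known variance. There is a number $m_0=k\,(w(P)+1)\operatorname{polylog}(n\kappa)$ such that, for $m\ge m_0$, a polynomial time estimator satisfies*

$$(\hat v-v^*)^T\Sigma(\hat v-v^*)\le\sigma^2m_0/m$$

*with high probability.*

*Proof.* Apply Corollary 11 with $\epsilon=\frac14$, and then Lemma 12. The features $S^{-T}X$ have covariance between $\frac14\mathrm{Id}$ and $2\,\mathrm{Id}$. Their coefficient vector $Sv^*$ has at most $k'=O(k(D^4W+D))$ non-zero entries. For such Gaussian features, once $m=\Omega(k'\log n)$, the Lasso has squared error $O(\sigma^2k'\log n/m)$ with high probability ([2, 22]). Multiply its output by $S^{-1}$. □

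## 5 Conclusions

For log-concave and semi-log-concave distributions, balanced partitioning by mutual information can be approximated to within a polylogarithmic factor, as graph partitioning can. The lower bound for general submodular functions does not apply, because noisy observations give information that function values do not. Our factor for log-concave distributions still depends on $\log\kappa$, and we do not know whether this is necessary. It is also open whether the uniform bound on posterior covariances can be replaced by a bound that holds only for typical observations.

## A Proof of Lemma 3

Let $B=V\setminus A$, and let $Y$ be the observation with all levels equal to $b$. Discarding observations gives $\Phi(b_A,a_B)\ge I(X_A;Y_A)$ and $\Phi(a_A,b_B)\ge I(X_B;Y_B)$. Moreover,

$$I(X_A;Y_A)+I(X_B;Y_B)-I(X;Y)=I(Y_A;Y_B),$$

since the entropies of the noise cancel. Therefore $J(A)\ge I(Y_A;Y_B)-\Phi(a_V)$.

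The capacity bound for Gaussian channels gives $\Phi(a_V)\le\frac12e^a\sum_v\operatorname{Var}X_v$. This is at most $\epsilon/2$ if we take $e^a=\epsilon/(n\kappa)$ in case (LC), and $e^a=\epsilon/n$ in case (SLC). For the first claim, it remains to choose $b$ so that

$$F(A)\le I(Y_A;Y_B)+\epsilon/2.\tag{4}$$

**Case (SLC).** The sign of $Y_v$ differs from $X_v$ with probability at most $\exp(-e^b/2)$. By Fano's inequality, some $e^b=O(\log(n/\epsilon))$ gives $\sum_vH(X_v|Y_v)\le\epsilon/2$. Then (4) follows from

$$F(A)\le I(Y_A;Y_B)+H(X_A|Y_A)+H(X_B|Y_B).$$

Since $x_v^2=1$, every posterior is a tilt of $P$. So the second claim holds with $K=\beta e^b$.

**Case (LC).** At any levels, the posterior density of $Z$ is a log-concave function times $e^{-\|z\|^2/2}$. The Brascamp-Lieb inequality ([3]) gives the second claim with $K=1$.

Write $h$ for differential entropy. We will show that, for $0<\nu\le1/(200n)$,

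$$h(X+\nu Z)-h(X)=O(n^2\sqrt\nu).\tag{5}$$

Adding independent noise does not decrease $h(X_A)$ or $h(X_B)$. So (5) implies (4) when $e^{-b/2}=\nu$ is a small constant times $\epsilon^2/n^4$.

An invertible affine map does not change the left side of (5). We may therefore assume that $X$ has mean zero and identity covariance, and that the noise is an independent centered Gaussian $\xi$ with $\mathbb E\|\xi\|^2\le n\nu^2$. Let $f$ be the density of $X$. By Theorem 5.14 of [14], there is an absolute constant $C$ such that $\sup f\le e^{Cn\log n}$, and $f(z)\ge e^{-Cn}\sup f$ whenever $\|z\|\le\frac19$. Since $h(X)\ge-\log\sup f$, we obtain

$$h(X)\ge-Cn\log n,\qquad-\log f(z)\le h(X)+Cn\quad\text{for }\|z\|\le\tfrac19.$$

Let $t=\sqrt\nu$, let $E$ be the event $\|\xi\|\le t/9$, and let $p=\Pr(E^c)$. By Markov's inequality, $p\le81n\nu<\frac12$. On $E$, convexity of $-\log f$ gives

$$-\log f\Big(\frac{X+\xi}{1+t}\Big)\le\frac{-\log f(X)-t\log f(\xi/t)}{1+t}\le\frac{-\log f(X)+t\,(h(X)+Cn)}{1+t}.$$

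Entropy is at most cross-entropy against the density $(1+t)^{-n}f(\cdot/(1+t))$. As $X$ is independent of $E$,

$$h(X+\xi\,|\,E)\le h(X)+(C+1)nt.$$

Next, $\mathbb E[\|X+\xi\|^2\,|\,E^c]\le2n/p$. The Gaussian maximizes entropy for a given second moment, so $h(X+\xi\,|\,E^c)\le\frac n2\log(4\pi e/p)$. Conditioning on the indicator of $E$ lowers entropy by at most the entropy of that indicator, which is $O(p\log(1/p))$. Combining these bounds,

$$h(X+\xi)-h(X)=O\big(nt+np\log(n/p)\big).$$

Since $p\log(n/p)\le\sqrt{np}\le9n\sqrt\nu$, this proves (5). □

## B Proof of Lemma 12

In this appendix, norms, distances and orthogonality in $\mathbb R^V$ refer to the inner product $v^T\Sigma v'$. Let $\mathbb R^A$ be the space of vectors supported on $A$, and let $v|_A$ be $v$ with its coordinates outside $A$ set to zero. Put $\lambda=1/(4D)$.

Let $A$ and $A'$ be the children of $U$. By the singular value decomposition, $\mathbb R^A$ and $\mathbb R^{A'}$ have orthonormal bases $(e_r)$ and $(e'_r)$ with $\langle e_r,e'_r\rangle=\rho_r\in[0,1)$ and all other cross products zero. We set $\rho_r=0$ for unpaired vectors. Let $B_A$ be the span of the $e_r$ with $\rho_r>\lambda$, and define $B_{A'}$ likewise. Since

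$$W\ge I(A;A')=-\tfrac12\sum_r\log(1-\rho_r^2)\ge\tfrac12\sum_r\rho_r^2,$$

these spaces have dimension at most $32D^2W$.

Define subspaces from the root downwards. Let $C_V=\{0\}$. For a child $A$ of $U$, let

$$C_A=B_A+\{c|_A:c\in C_U\},$$

except that $C_A=\mathbb R^A$ if $A$ is a leaf. Then $C_U\subseteq C_A\oplus C_{A'}$, and $\dim C_A\le32D^3W+1$.

We claim that if $g\in\mathbb R^A$ is orthogonal to $C_A$, and $f\in C_A+\mathbb R^{A'}$, then

$$|\langle g,f\rangle|\le2\lambda\|g\|\|f\|.\tag{6}$$

Write $g=\sum g_re_r$ and $f=c+\sum f_re'_r$, with $c\in C_A$. Since $g$ is orthogonal to $C_A\supseteq B_A$, we have $\langle g,f\rangle=\sum_{\rho_r\le\lambda}\rho_rg_rf_r$. Also, $\|f\|^2\ge\operatorname{dist}(f,\mathbb R^A)^2=\sum_r(1-\rho_r^2)f_r^2$. The Cauchy-Schwarz inequality now gives (6).

Fix $v$, and let $q_A=\operatorname{dist}(v|_A,C_A)^2$. Let $g$ and $g'$ be the components of $v|_A$ and $v|_{A'}$ orthogonal to $C_A$ and $C_{A'}$, so that $\|g\|^2=q_A$ and $\|g'\|^2=q_{A'}$. For any $c\in C_A\oplus C_{A'}$, applying (6) to $A$ and then to $A'$ gives

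$$\|g+g'+c\|^2\ge(1-2\lambda)\big(\|g\|^2+\|g'+c\|^2\big)\ge(1-2\lambda)^2(q_A+q_{A'}).$$

For $c=0$, (6) also gives the upper bound $(1+2\lambda)(q_A+q_{A'})$. Hence

$$(1-2\lambda)^2(q_A+q_{A'})\le\operatorname{dist}(v|_U,C_A\oplus C_{A'})^2\le(1+2\lambda)(q_A+q_{A'}).$$

Let $\Pi_U$ be the orthogonal projection onto the orthogonal complement of $C_U$ in $C_A\oplus C_{A'}$. Then

$$q_U=\|\Pi_U(v|_U)\|^2+\operatorname{dist}(v|_U,C_A\oplus C_{A'})^2.$$

We have $q_V=\|v\|^2$, and $q_A=0$ at the leaves. Since $(1-2\lambda)^{2D}\ge\frac14$ and $(1+2\lambda)^D\le2$, unrolling the recursion over the internal nodes $U$ gives

$$\tfrac14\sum_U\|\Pi_U(v|_U)\|^2\le\|v\|^2\le2\sum_U\|\Pi_U(v|_U)\|^2.$$

Let $Sv$ list the coordinates of the vectors $\Pi_U(v|_U)$ in orthonormal bases of the ranges of the $\Pi_U$. The last display is then $\frac14S^TS\preceq\Sigma\preceq2S^TS$. The node $U$ contributes $\dim C_A+\dim C_{A'}-\dim C_U$ rows, and these numbers sum to $n$. A variable appears only in the rows of its at most $D$ ancestors. So each column has at most $2D(32D^3W+1)$ non-zero entries. □
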